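# Part-Time Speed Limits Can Speed Up Every Driver

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pham and Sering extended Nash flows over time to networks whose speed limits and capacities change over time. We ask whether such changes can be useful: can a restriction that is in force only part of the time achieve something that no permanent restriction can? We consider one source, one sink and a constant inflow rate that does not exceed the minimum cut. The benchmark is the best long-run journey time obtainable by permanently lowering speed limits, lowering capacities or deleting arcs. For every $n\ge5$ we construct networks with $n$ nodes in which periodic speed limits on two arcs make every particle faster than this benchmark, by a factor arbitrarily close to $n-3$. No time-varying restriction can sustain a factor above $n-2$ for all particles. In finely tuned networks, a long-run factor of $\Omega(n)$ is already obtained by varying the speed limit of a single arc by a relative amount of $2^{-\Omega(n)}$. Finally, for the average journey time there is no gain on chains of parallel arcs. On every other graph whose arcs all lie on source–sink paths, suitable data make this gain arbitrarily large.

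## 1 Introduction

Road authorities can rarely tell drivers which route to take, and new roads are expensive. Restrictions, in contrast, are cheap: a speed limit can be lowered, a lane can be blocked, a street can be closed. Braess's paradox shows that such measures sometimes shorten everybody's journey. Electronic signs add a further option, since a restriction can be switched on and off according to a timetable.

If demand has peaks, it is no surprise that a timetable helps. But suppose that traffic enters at a constant rate and nothing else changes. Left alone, the equilibrium settles into a steady state, and one would expect the best intervention to be steady as well. Every part-time restriction is also available permanently, and switching it breaks a smooth stream into gaps and platoons.

We show that this expectation can be wrong by a factor linear in the size of the network. There are networks in which no permanent restriction helps, while a periodic speed limit helps all drivers at once. The oscillation works like a pump. It moves a small excess of traffic through the network in many short steps, and each step is taken by different drivers.

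### 1.1 Related Work

The queuing model goes back to Vickrey [19]. Koch and Skutella [12] described its equilibria, the *Nash flows over time*, by thin flows with resetting, and Cominetti, Correa and Larré [4] proved their existence. Cominetti, Correa and Olver [5] showed that a steady state is reached whenever the inflow rate is at most the minimum cut. We use their potential function in one proof. Uniqueness of the arrival times is due to Olver, Sering and Vargas Koch [14]. These results concern constant networks. Our setting is that of Pham and Sering [15], who introduced time-dependent speed limits and capacities into the model and established existence and the thin flow structure. They treat the time dependence as given.

Permanent interventions are well studied. For static equilibria, Roughgarden [16] proved that deleting arcs gains a factor of at most $\lfloor n/2\rfloor$, and that this is tight. Macko, Larson and Steskal [13] studied arc deletion for flows over time, and Chen, Deng and Wang [2] completed the description of the graphs in which it never lowers the largest journey time. Bhaskar, Fleischer and Anshelevich [1] bound the price of anarchy by reducing capacities, and Colombo and Holden [3] remove Braess's paradox by a constant speed limit. Dahlmeier et al. [6] minimize the steady-state journey time by adding capacity. Their formula for that time in generic series-parallel networks is the quantity $S(N)$ below. Tolls [9, 18] are a different instrument, as they change the objective of the drivers. We are not aware of an earlier comparison between time-varying and permanent restrictions in this model.

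The idea of our construction comes from the charge pumps of electrical engineering [7, 8], with queues in the role of capacitors and detours in the role of diodes. The effect also resembles Parrondo's paradox [10], where alternating between losing games wins.

### 1.2 Overview and Contribution

In Section 2 we recall the model and determine the best long-run journey time $S(N)$ under permanent restrictions. The *gain* of a time-varying restriction is $S(N)$ divided by the largest journey time that persists in the long run. A gain above $1$ is therefore an improvement over all permanent restrictions at once, and it benefits every late enough particle.

Section 3 analyzes our basic gadget, the ladder. In Section 4 we use it for two constructions. If two arcs alternate between full speed and $\beta$ times full speed, gains arbitrarily close to $1+(1-\beta)(n-4)$ are possible (Theorem 1). By nesting ladders we obtain, for $n\ge36$, a gain of $n/18$ from one arc whose speed is lowered by a fraction of at most $2^{5-n/36}$ (Theorem 2).

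In Section 5 we prove that for $n\ge3$ the gain never exceeds $n-2$ (Theorem 3). We also show that large gains occur only if $S(N)$ is very sensitive to the inflow rate. Section 6 treats average journey times (Theorem 4), and Section 7 lists open problems. Our statements hold for every Nash flow over time, so uniqueness in time-varying networks is not needed.

## 2 Regulated Networks

A *network* $N$ consists of a directed graph $G=(V,E)$ with $n$ nodes, a source $s$, a sink $t$, capacities $\nu_e>0$, transit times $\tau_e>0$ and an inflow rate $r>0$. Parallel arcs are allowed, and every node is reachable from $s$ and can reach $t$. Paths are simple. A *feasible flow* is a static $s$-$t$-flow $y$ of value $r$ with $0\le y\le\nu$. We assume that one exists.

**Regulations.** A *regulation* assigns to each arc a speed limit $\lambda_e(\xi)\in(0,1/\tau_e]$ and a capacity $\tilde\nu_e(\xi)\in(0,\nu_e]$ for all times $\xi\ge0$. These are right-continuous step functions with locally finitely many jumps and divergent integrals. The regulation is *permanent* if all of them are constant. We call $1/\tau_e$ the *full speed* of $e$.

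The dynamics are those of [15]. Every arc has length $1$, and at time $\xi$ all flow on $e$ moves with speed $\lambda_e(\xi)$, as in the speed model of [11]. At the end of the arc it joins a first-in-first-out point queue, which is served at rate $\tilde\nu_e$. Flow entering $e$ at time $\xi$ leaves at a time $T_e(\xi)\ge\xi+\tau_e$, and $T_e$ is non-decreasing. The network is empty at time $0$.

**Equilibria.** We name each particle by the time $\theta$ at which it enters the network. Its earliest arrival times are
$$\ell_s(\theta)=\theta,\qquad \ell_w(\theta)=\min_{e=vw}T_e(\ell_v(\theta)),$$
and its *journey time* is $D(\theta)=\ell_t(\theta)-\theta$. An arc $e=vw$ is *active* for $\theta$ if it attains the minimum. It *has a queue* for $\theta$ if flow entering it at time $\ell_v(\theta)$ must wait. In a *Nash flow over time* only active arcs are used. Such a flow exists under every regulation [15, Theorem 4].

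Let $x_e(\theta)$ be the volume that has entered $e=vw$ by time $\ell_v(\theta)$. We say that $e$ *carries flow* if $x'_e(\theta)>0$. The following consequences of [15] are derived in the appendix.

**Lemma 1.** *In a Nash flow over time, all $\ell_v$ and $x_e$ are non-decreasing and locally Lipschitz, and particle $0$ meets no queue. For almost all $\theta$ and all $e=vw$:*

1. *$x'(\theta)$ is a static $s$-$t$-flow of value $r$ that decomposes into $s$-$t$-paths of active arcs.*
2. *$x'_e\le\nu_e\ell'_w$, with equality if $e$ has a queue and its capacity is not reduced.*
3. *$x_e(\theta)\le\nu_e\ell_t(\theta)$.*

We often use that two locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree. All statements about derivatives are meant almost everywhere.

**Wide arcs.** Our constructions leave all capacities unchanged and never lower a speed below $\beta$ times full speed, for some $\beta\in(0,1)$. We then call $e=vw$ *wide* if $\beta\nu_e$ is at least $r$ plus the total capacity entering $v$. Speed changes increase a flow rate by a factor of at most $1/\beta$, so a wide arc never has a queue. Any acyclic set of arcs can be made wide by choosing the capacities in topological order.

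**Permanent regulations.** Define
$$S(N)=\min_{y\text{ feasible}}\ \max\{\tau(P): P\text{ is an $s$-$t$-path in the support of }y\}.$$
Removing cycles only shrinks the support, so the minimum is attained by an acyclic flow.

**Lemma 2.** *Under every permanent regulation, even if arcs are also deleted, $\liminf_{\theta\to\infty}D(\theta)\ge S(N)$. Suitable permanent speed limits give $D\equiv S(N)$.*

This follows from the steady-state theorem of [5], as shown in the appendix. Accordingly, the *gain* of a Nash flow over time in a regulated network is $S(N)/\limsup_{\theta\to\infty}D(\theta)$.

## 3 Ladders

A *ladder* with parameters $m\ge2$ and $g,\mu,\sigma>0$ has nodes $v_0,\dots,v_m$. Put $v_{-1}=v_0$. For each $i=1,\dots,m$ it has two arcs:

- the *lane arc* $a_i=v_{i-2}v_i$, with capacity $\mu$ and transit time $2\sigma$ (only $\sigma$ for $i=1$);
- the *rung* $b_i=v_{i-1}v_i$, which is wide and has transit time $g+\sigma$.

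Thus there are two fast but narrow lanes, through the odd and the even nodes, and changing lanes costs $g$.

Ladders will be parts of acyclic networks, and their arcs are never regulated. No other arc enters $v_1,\dots,v_m$. The only other arcs leaving $v_0,\dots,v_m$ are two *exits*, one at $v_{m-1}$ and one at $v_m$. If $X'$ denotes the flow through $v_0$, then
$$x'_{a_i}+x'_{a_{i+1}}+x'_{b_i}=X'\qquad(1\le i\le m-1),\tag{1}$$
because these three arcs are the ones leaving $\{v_0,\dots,v_{i-1}\}$. The same holds for every static flow. Hence a feasible flow that sends more than $2\mu$ through $v_0$ has the whole path $b_1\cdots b_{m-1}$ in its support. This will make $S(N)$ large.

**Delays.** Fix a Nash flow over time and write $\ell_i=\ell_{v_i}$. We define the *delay* $d_i$ and the *excess* $u_i$ by
$$d_{-1}=d_0=0,\qquad d_i=\ell_i-\ell_0-i\sigma,\qquad u_i=(d_{i-1}+d_i-g)^+\qquad(1\le i\le m).$$
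If $q_i\ge0$ is the waiting time on $a_i$, then $d_i=\min\{d_{i-2}+q_i,\ d_{i-1}+g\}$. So $b_i$ is active exactly if $d_i=d_{i-1}+g$, and $a_i$ has a queue whenever $d_i>d_{i-2}$.

The first lemma shows that a small overload makes the excess grow only slowly, whatever happens at the exits.

**Lemma 3.** *For $1\le i\le m$ the following hold.*

1. *$0\le d_{i-2}\le d_i$ and $|d_i-d_{i-1}|\le g$. In particular, $0=u_1\le u_2\le\dots\le u_m$.*
2. *If $u_i>0$, then $\mu(\ell'_{i-1}+\ell'_i)\le X'$.*
3. *If $X'\le(2+\varepsilon)\mu\ell'_0$ with $\varepsilon\ge0$, then $u'_i\le\varepsilon\ell'_0$.*

*Proof.* (1) Clearly $d_i\le d_{i-1}+g$ and $d_1,d_2\ge0$. For $i\ge3$, induction gives $d_{i-2}\le d_{i-3}+g\le d_{i-1}+g$, and therefore $d_i\ge d_{i-2}$. It follows that $d_{i-1}\le d_{i-2}+g\le d_i+g$.

(2) If $u_i>0$, then $d_i$ and $d_{i-1}$ are both positive by (1). Let $j$ be the smallest index of the parity of $i$ with $d_j=d_i$. Let $k$ be the smallest index of the other parity with $d_k=d_{i-1}$. Then $d_j>d_{j-2}$ and $d_k>d_{k-2}$, so $a_j$ and $a_k$ have queues. Thus
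$$\mu(\ell'_i+\ell'_{i-1})=\mu(\ell'_j+\ell'_k)=x'_{a_j}+x'_{a_k}.$$
It remains to see that no active path contains both arcs. If $a_j$ came first, the path would use a rung between them, giving $d_k>d_{k-2}\ge d_j+g$. This contradicts $|d_j-d_k|\le g$. The other order is symmetric.

(3) Where $u_i=0$ we have $u_i'=0$. Elsewhere $u'_i=\ell'_{i-1}+\ell'_i-2\ell'_0$, and (2) applies. ∎

**Pumping.** We call a particle *up* if $d_m=d_{m-1}+g$ or $u_m=0$. We call it *down* if $d_m=d_{m-1}-g$ or $u_m=0$. Alternating between these states removes excess. To measure this, let
$$U=m\,u_m+\sum_{i=1}^m u_i,\qquad\text{so that}\qquad m\,u_m\le U\le2m\,u_m.$$

**Lemma 4.** *Let one of the particles $\theta,\bar\theta$ be up and the other down. Suppose that $\alpha\ge0$ and $u_i(\bar\theta)\le u_i(\theta)+\alpha$ for all $i$. Then*
$$U(\bar\theta)-32m^3\alpha\ \le\ \frac{8m^2}{8m^2+1}\,\bigl(U(\theta)-32m^3\alpha\bigr).$$

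*Proof.* Put $\eta=\sum_i|u_i(\theta)-u_i(\bar\theta)|$. We first show that
$$u_m(\theta)+u_m(\bar\theta)\le4m\eta.\tag{2}$$
Let $j\ge1$ be the largest index for which $u_j$ vanishes at one of the two particles. Then $u_j\le\eta$ at both, which settles the case $j=m$.

Let $j<m$. Denote the up particle by $\theta^+$ and the down particle by $\theta^-$, and set
$$\omega_i=(-1)^{m-i}\bigl(d_i(\theta^+)-d_i(\theta^-)\bigr),\qquad c_i=d_i(\theta^+)+d_i(\theta^-).$$
Since $u_m>0$ at both particles, $\omega_m+\omega_{m-1}=2g$. For $i>j$ we have $|\omega_i-\omega_{i-1}|=|u_i(\theta^+)-u_i(\theta^-)|$. Hence $\omega_i\ge g-\eta$ for $j\le i\le m$.

For a given $i$, look at $\theta^+$ if $m-i$ is even and at $\theta^-$ otherwise. For this particle,
$$d_i=\tfrac12(c_i+\omega_i),\qquad d_{i-1}=\tfrac12(c_{i-1}-\omega_{i-1}).$$
For $i>j$, the inequality $d_i\le d_{i-1}+g$ yields $c_i-c_{i-1}\le2g-\omega_i-\omega_{i-1}\le2\eta$. For $i=j$, the inequality $d_j\le g+u_j\le g+\eta$ yields $c_j\le g+3\eta$. Therefore
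$$u_m(\theta^+)+u_m(\theta^-)=c_m+c_{m-1}-2g\le4(m-j+1)\eta,$$
which proves (2).

Every $z\le\alpha$ satisfies $|z|\le2\alpha-z$. The coefficients of the $u_i$ in $U$ are at least $1$ and sum to $2m$, so $\eta\le4m\alpha+U(\theta)-U(\bar\theta)$. By (2),
$$U(\bar\theta)\le8m^2\eta\le32m^3\alpha+8m^2\bigl(U(\theta)-U(\bar\theta)\bigr).$$
Rearranging gives the claim. ∎

## 4 Constructing Periodic Speed Limits

**Two regulated arcs.** The simplest way to drive a ladder is to slow down its exits in turn.

**Theorem 1.** *Let $n\ge4$, $\beta\in(0,1)$ and $\delta>0$. There are an acyclic network $N$ with $n$ nodes and a periodic regulation that only switches two arcs between full speed and $\beta$ times full speed, such that every Nash flow over time satisfies*
$$\frac{S(N)}{D(\theta)}\ \ge\ 1+(1-\beta)(n-4)-\delta\qquad\text{for all }\theta\ge0.$$

*Proof.* Take a ladder with $m=n-2$, $g=\mu=1$, $\sigma\le1/m$ and $v_0=s$, and let $r=2+\varepsilon$ with $\varepsilon>0$. Both exits are wide arcs to $t$ with transit time $\tau=(1+2\sigma)\beta/(1-\beta)$. At reduced speed they take $\tau/\beta=\tau+1+2\sigma$. By (1),
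$$S(N)\ge n-3+\tau.$$

Let $H=2\tau+3m+3$. During $[kH,(k+1)H-\tau)$ we slow down the exit at $v_{m-1}$ if $k$ is even, and the exit at $v_m$ if $k$ is odd.

Consider a particle in $I_k=[kH,kH+2m]$. Since $0\le d_i\le m$, it reaches the slowed exit at a time $\xi\in[kH,kH+3m+1]$. It would traverse this exit entirely at reduced speed and arrive at time $\xi+\tau+1+2\sigma$. It reaches the other exit by time $\xi+1+\sigma$, and needs only $\tau$ from there. So the slowed exit is inactive on $I_k$.

Let $k$ be even. If $b_m$ were inactive throughout $I_k$, all flow would use $a_m$. Then $d'_m\ge r-1>1$ on $I_k$, contradicting $0\le d_m\le m$. Hence some $\theta_k\in I_k$ is up.

Let $k$ be odd. Now $a_m$ carries no flow on $I_k$, so $\ell'_m=0$ wherever $d_m>d_{m-2}$. Thus $d_m-d_{m-2}$ cannot increase, and $d_m$ falls at rate $1$ while this difference is positive. Consequently $d_m=d_{m-2}$ on the second half of $I_k$. There all flow passes $v_{m-1}$, and as before $b_{m-1}$ is active for some particle $\theta_k$. For it, $d_{m-1}=d_{m-2}+1=d_m+1$, so $\theta_k$ is down.

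Put $\alpha=2H\varepsilon$. By Lemma 3, each $u_i$ grows by at most $\alpha$ over any interval of length at most $2H$. As $u_i(0)=0$, we get $U(\theta_0)\le2m\alpha$, and Lemma 4 gives $U(\theta_k)\le32m^3\alpha$ for all $k$. Hence $u_m\le33m^2\alpha$ for all particles.

The slow periods are separated by gaps of length $\tau$. So at every time, one of the exits can be entered and traversed at full speed. By monotonicity of the exit times, $\ell_t\le\max\{\ell_{m-1},\ell_m\}+\tau$. Since $\max\{d_{m-1},d_m\}\le1+u_m$, we obtain
$$D(\theta)\le1+\tau+m\sigma+66m^2H\varepsilon.$$
As $\sigma,\varepsilon\to0$, we have $\tau\to\beta/(1-\beta)$, and the quotient of our two bounds tends to $1+(1-\beta)(n-4)$. ∎

**One barely regulated arc.** Theorem 1 suggests that mild speed limits have mild effects. This is not so. A ladder is fast while it is pumped and becomes slow when it is left alone. Seen from outside, it behaves like an arc with a strongly varying transit time, and it can therefore drive a larger ladder.

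Let $J\ge1$ and $n\ge18J$, and put $\sigma=1/n$, $\tau=2^J$ and $\beta=\tau/(\tau+16)$. The only regulated arc is a wide arc $e^*=s_0t$ with transit time $\tau$. At reduced speed it takes $\tau+16$. For numbers $\varepsilon_1,\dots,\varepsilon_J\in(0,1]$, to be chosen later, set
$$\varepsilon_0=1,\qquad\mu_0=0,\qquad\mu_j=2\mu_{j-1}+\varepsilon_{j-1},\qquad\rho_j=2\mu_j+2\varepsilon_j.$$

For $j=1,\dots,J$ we add a ladder $L_j$ with first node $s_j$, with $g=2^j$ and with $\mu=\mu_j$. It has $m=17$ if $j<J$, and $m=m_J:=n-18J+15$ if $j=J$. Its exits are:

- the *gate* from $v_{m-1}$ to $s_{j-1}$, with capacity $\rho_{j-1}$ and transit time $\sigma$;
- the *bypass* from $v_m$ to $t$, which is wide and has transit time $\tau+6\cdot2^j$.

The source is $s_J$ and $r=\rho_J$. The network is acyclic and has $n$ nodes. We call lane arcs and gates *narrow*. There are at most $n$ of them, and their capacities, like $r$, lie in $[1,2^{J+1}]$. The flow $X'_j$ through $s_j$ satisfies
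$$X'_j\le\rho_j\ell'_{s_j}.\tag{3}$$

The next two lemmas concern an arbitrary Nash flow over time under an arbitrary regulation that only switches $e^*$ between its two speeds. It is essential that the constants in the first one do not depend on the $\varepsilon_j$. Its proof is in the appendix.

**Lemma 5.**

1. *There is $B=B(n,J)$ such that $\theta\le\ell_v(\theta)\le\theta+B-(\tau+16)$ for all $v$ and $\theta$. In particular, over an interval of length $h$ every label grows by at least $h-B$ and at most $h+B$.*
2. *For every $\zeta>0$ there is $h=h(n,J,\zeta)$ with the following property. If the speed of $e^*$ is constant on $[\xi_0,\xi_0+h)$, then the particles in $[\xi_0,\xi_0+h-B]$ with $|\ell'_v-1|\le\zeta$ for all $v$ have positive measure.*

We say that the speed *follows* a function $\Lambda$ on $[\xi_0,\xi_1)$ if $\lambda_{e^*}(\xi)=\Lambda(\xi-\xi_0)$ on this interval.

**Lemma 6.** *For $j=0,\dots,J$ one can successively choose $\varepsilon_j$ (with $\varepsilon_0=1$), a periodic speed pattern $\Lambda_j$ and a number $K_j$ such that the following holds for all $\varepsilon_{j+1},\dots,\varepsilon_J\in(0,1]$. If the speed follows $\Lambda_j$ on $[\xi_0,\xi_1)$, then*
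$$\ell_t(\theta)\le\ell_{s_j}(\theta)+\tau+8\cdot2^j\qquad\text{for all }\theta\in[\xi_0+K_j,\ \xi_1-K_j].$$

*Proof.* For $j=0$ take constant full speed and $K_0=B$. Let $j\ge1$ and assume $\varepsilon_j\le\varepsilon_{j-1}/4$. Unless stated otherwise, ladder notation refers to $L_j$. Steps 1 and 2 hold for all $H$ above a threshold that does not depend on $\varepsilon_j,\dots,\varepsilon_J$.

*Step 1: if the speed follows $\Lambda_{j-1}$ on $[\xi_0,\xi_0+H)$, some particle in $[\xi_0,\xi_0+H]$ is down.*

Suppose that no particle in $I=[\xi_0+K_{j-1},\xi_0+H-K_{j-1}]$ is down. Then $u_m>0$ on $I$. We claim that $x'_{a_m}=\mu_j\ell'_m$ on $I$. If $d_m>d_{m-2}$, this holds because $a_m$ has a queue. If $d_m=d_{m-2}$, then $b_{m-1}$ is inactive, as the particle is not down. By (1) and Lemma 3,
$$x'_{a_{m-1}}+x'_{a_m}=X'_j\ge\mu_j(\ell'_{m-1}+\ell'_m),$$
so both capacity bounds are tight. This proves the claim. Hence the bypass carries at least $\mu_j\ell'_m$.

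Let $z=\ell_{s_{j-1}}-\ell_m$. Where $z<2^{j+1}$, the induction hypothesis gives $\ell_t<\ell_m+\tau+6\cdot2^j$. There the bypass is inactive, so $\ell'_m=0$ and $z'\ge0$. Thus $z<2^{j+1}$ holds only on an initial part of $I$. This part has length at most $B$, since $\ell_m$ is constant on it.

On the rest of $I$, of length $h\ge H-2K_{j-1}-B$, we have $\ell_{s_{j-1}}-\ell_{m-1}\ge2^j+\sigma$. So the gate has a queue and carries $\rho_{j-1}\ell'_{s_{j-1}}$. Adding the two exits and integrating (3) gives
$$(\mu_j+\rho_{j-1})(h-B)\le\rho_j(h+B).$$
But $\mu_j+\rho_{j-1}-\rho_j=\varepsilon_{j-1}-2\varepsilon_j\ge\varepsilon_{j-1}/2$. Hence $h\le2^{J+3}B/\varepsilon_{j-1}$, which is false for large $H$.

*Step 2: if the speed is reduced throughout $[\xi_0,\xi_0+H)$, some particle in $[\xi_0,\xi_0+H]$ is up.*

Apply Lemma 5 with $\zeta=\varepsilon_{j-1}/(5\mu_j)$, and choose one of the resulting particles outside all exceptional null sets. If $u_m=0$, it is up. Otherwise $X'_j\ge2\mu_j(1-\zeta)$ by Lemma 3.

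Suppose that $X'_{j-1}>2\mu_{j-1}(1+\zeta)$. For $j=1$ this means that $e^*$ is active, with transit time $\tau+16$. For $j\ge2$, equation (1) shows that the first $16$ rungs of $L_{j-1}$ carry flow. They are then active and continue along an active path to $t$, whose last arc takes at least $\tau$. In both cases $\ell_t\ge\ell_{s_{j-1}}+\tau+8\cdot2^j$. This is impossible, because $b_m$ and the bypass give
$$\ell_t\le\ell_{m-1}+\sigma+\tau+7\cdot2^j\le\ell_{s_{j-1}}+\tau+7\cdot2^j.$$

So the bypass carries at least $2\mu_j(1-\zeta)-2\mu_{j-1}(1+\zeta)$, while $a_m$ carries at most $\mu_j(1+\zeta)$. The difference is at least $\varepsilon_{j-1}-4\zeta\mu_j>0$. Hence $b_m$ carries flow, and the particle is up.

*Step 3: pumping.*

Fix an $H$ for which both steps hold. Let $\Lambda_j$ have period $2H$, agree with $\Lambda_{j-1}$ on $[0,H)$, and equal the reduced speed on $[H,2H)$. Now choose $\varepsilon_j\le\varepsilon_{j-1}/4$ so small that $\alpha=2\varepsilon_j(2H+B)$ satisfies $33m^2\alpha\le1$. By (3), Lemma 3 and $\mu_j\ge1$, each $u_i$ grows by at most $\alpha$ over any interval of length at most $2H$.

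Let the speed follow $\Lambda_j$ on $[\xi_0,\xi_1)$. Each block $[\xi_0+kH,\xi_0+(k+1)H]$ within $[\xi_0,\xi_1]$ contains a particle $\theta_k$ that is down for even $k$ and up for odd $k$. We have $U(\theta_0)\le4mB$. By Lemma 4 there is $k_0$, depending only on $m$ and $B$, with $U(\theta_k)\le32m^3\alpha+m$ for $k\ge k_0$.

Put $K_j=(k_0+1)H$. All particles in $[\xi_0+K_j,\xi_1]$ then satisfy $u_m\le33m^2\alpha+1\le2$. Since $d_m\le d_{m-1}+2^j$, they have $d_m\le2^j+u_m/2\le2^j+1$. Using $m\sigma\le1$ we get $\ell_m\le\ell_{s_j}+2\cdot2^j$, and the bypass gives the claim. ∎

**Theorem 2.** *Let $J\ge1$ and $n\ge18J$. There are an acyclic network with $n$ nodes and a periodic regulation that only switches one arc between full speed and $\beta$ times full speed, where $1-\beta\le2^{4-J}$, such that every Nash flow over time has gain at least $n/9-2J$. In particular, for $n\ge36$ a gain of $n/18$ is possible with $1-\beta\le2^{5-n/36}$.*

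*Proof.* Let the speed follow $\Lambda_J$ forever. By Lemma 6, $D(\theta)\le9\cdot2^J$ for $\theta\ge K_J$. Since $r>2\mu_J$, equation (1) gives $S(N)\ge(m_J-1)2^J+\tau=m_J2^J$. So the gain is at least $m_J/9>n/9-2J$. For the last claim take $J=\lfloor n/36\rfloor$. ∎

**Example.** We illustrate one pump cycle in the network of Theorem 1 with $m=3$, neglecting $\sigma$ and $\varepsilon$. Suppose the exit at $v_3$ has been in use and $(d_1,d_2,d_3)=(1,z,1+z)$ with $0<z<1$. The delays then develop as follows.

| Exit in use | Routes to the exit | Delays at the end of the phase |
|---|---|---|
| $v_2$ | $a_2$ | $(z/2,\ 1+z/2,\ 3z/2)$ |
| $v_2$ | $a_2$ and $a_1b_2$ | $(z/2,\ 1+z/2,\ z/2)$ |
| $v_3$ | $a_1a_3$ | $(1,\ z,\ 1)$ |
| $v_3$ | $a_1a_3$ and $b_1a_3$ | $(1,\ z/2,\ 1+z/2)$ |

One cycle halves $z$. The rungs $b_1$ and $b_2$ are both used, but by different particles. In a steady state with $r>2$ they must be active together, which forces $d_2=2$.

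## 5 Limits on the Gain

For $\beta\to0$, the gain in Theorem 1 approaches $n-3$. We now show that this is optimal up to an additive $1$.

By linear programming duality, the minimum of $\sum_e\tau_ey_e$ over feasible flows equals the maximum of
$$\psi_r(\pi)=r\pi_t-\sum_{e=vw}\nu_e(\pi_w-\pi_v-\tau_e)^+$$
over all $\pi\in\mathbb R^V$ with $\pi_s=0$. By complementary slackness, an optimal flow uses only arcs with $\tau_e\le\pi_w-\pi_v$. Hence
$$S(N)\le\pi_t\quad\text{for every maximizer }\pi.\tag{4}$$

**Theorem 3.** *In a network with $n\ge3$ nodes, every Nash flow over time under every regulation has gain at most $n-2$.*

*Proof.* Suppose that $D(\theta)\le L$ for all $\theta\ge\theta_0$, and consider only these particles. They use only arcs with $\tau_e\le L$. Choose a maximizer $\pi$ with $\pi_t$ minimal. Truncating its entries to $[0,\pi_t]$ does not decrease $\psi_r$, so we may assume that its distinct values are $0=p_0<\dots<p_k=\pi_t$. By (4) it suffices to show $p_k\le(n-2)L$.

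Call an arc $e=vw$ *short* if $\tau_e<\pi_w-\pi_v$. For $i\ge1$ let $W_i=\{v:\pi_v\ge p_i\}$. Lowering $\pi$ slightly on $W_i$ must strictly decrease $\psi_r$. This means that
$$\text{the short arcs entering }W_i\text{ have total capacity less than }r.\tag{5}$$

If $p_i-p_{i-1}>L$, all flow enters $W_i$ on short arcs. Denoting their capacity by $A<r$, Lemma 1 gives $r(\theta-\theta_0)\le A(\theta+L)$, which fails for large $\theta$. So all gaps $p_i-p_{i-1}$ are at most $L$, and we are done if $k\le n-2$.

Let $k=n-1$. Then $W_k=\{t\}$ and $W_{k-1}=\{v,t\}$ for some $v\ne s$. We show that the last two gaps, $g_1=p_{k-1}-p_{k-2}$ and $g_2=p_k-p_{k-1}$, sum to at most $L$. Suppose not, and fix $c$ with $L-g_2<c<g_1$. Every used arc from $V\setminus\{v,t\}$ to $t$ is then short.

Let $A_1$ be the capacity of the short arcs into $v$. Let $A_2$ be that of the short arcs from $V\setminus\{v,t\}$ into $t$, and $A_3$ that of all short arcs into $t$. By (5), $\kappa=r-\max\{A_1+A_2,A_3\}$ is positive. Put $d=\ell_v-\theta$.

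- If $d<c$, every used arc into $v$ has $\tau_e\le d<g_1$ and is short. By Lemma 1, $r\le A_1(1+d')+A_2(1+D')$, so $A_1d'+A_2D'\ge\kappa$.
- If $d\ge c$, then $\ell_t-\ell_v<g_2$, and every used arc into $t$ is short. Thus $r\le A_3(1+D')$, so $D'\ge\kappa/r$.

If $A_2>0$, the bounded function $A_1\min\{d,c\}+A_2D$ has derivative at least $\min\{\kappa,A_2\kappa/r\}$, a contradiction. If $A_2=0$, the first case shows that $d\ge c$ from some particle on. The second case then gives $D\to\infty$, again a contradiction. ∎

In our constructions the inflow exceeds the capacity of the fast lanes only slightly. Some sensitivity of this kind is unavoidable, as a bicriteria argument in the spirit of Roughgarden and Tardos [17] shows. We state it for the *average journey time*
$$\bar D=\limsup_{\theta\to\infty}\frac1\theta\int_0^\theta D(\xi)\,\mathrm d\xi.$$

**Proposition 1.** *Let $N_\delta$ be the network $N$ with inflow rate $(1-\delta)r$, where $0<\delta<1$. Every Nash flow over time under every regulation of $N$ satisfies $S(N_\delta)\le\bar D/\delta$.*

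*Proof.* Let $\bar D$ be finite, and choose $\theta_k\to\infty$ with $D(\theta_k)\le\bar D+1$. By Lemma 1, a subsequence of $x(\theta_k)/\theta_k$ converges to a feasible flow $y$. Since $\sum_e\tau_ex'_e\le rD$, we have $\sum_e\tau_ey_e\le r\bar D$. Let $\pi$ maximize $\psi_{(1-\delta)r}$. Weak duality and (4), applied to $N_\delta$, give
$$r\bar D\ge\psi_r(\pi)=\psi_{(1-\delta)r}(\pi)+\delta r\pi_t\ge\delta r\,S(N_\delta).\qquad∎$$

So a gain of $K>2$ is possible only if removing a fraction $2/K$ of the traffic would at least halve $S(N)$.

## 6 Average Journey Times

By Theorem 3, no gain is possible with three nodes. For the average journey time, three nodes already allow an arbitrarily large one. A *chain of parallel arcs* is a graph with nodes $s=w_0,\dots,w_k=t$ in which every arc leads from some $w_{i-1}$ to $w_i$.

**Theorem 4.** *Let every arc of $G$ lie on an $s$-$t$-path.*

1. *If $G$ is a chain of parallel arcs, then $\bar D\ge\liminf D\ge S(N)$ for every network on $G$, every regulation and every Nash flow over time.*
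2. *Otherwise, for every $\varepsilon\in(0,1/100]$ there are a network $N$ on $G$ and a periodic speed limit on one arc such that every Nash flow over time has $\bar D\le18\sqrt\varepsilon\,S(N)$.*

*Proof.* (1) Let $g_i$ be minimal such that the arcs $w_{i-1}w_i$ with $\tau_e\le g_i$ have total capacity at least $r$. Then $S(N)\le\sum_ig_i$. Put $D_i=\ell_{w_i}-\theta$. Where $D_i<D_{i-1}+g_i$, all flow enters $w_i$ on arcs with $\tau_e<g_i$, whose total capacity is less than $r$. By Lemma 1, $D'_i$ is bounded below by a positive constant there. Hence $\liminf D_i\ge\liminf D_{i-1}+g_i$, and the claim follows by induction.

(2) There are two $s$-$t$-paths with different node sequences. Let $v$ be the last node of their common initial sequence. Let $w$ be the next node of the second path that lies on the first. The two $v$-$w$-subpaths are internally disjoint and have different second nodes, so one of them has at least two arcs. Call it $P$ and the other one $Q$. Extend both by the parts of the first path before $v$ and after $w$, obtaining $s$-$t$-paths $\hat P$ and $\hat Q$.

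Let $r=1+\varepsilon$. The arcs of $\hat P$ get transit time $\varepsilon/n$, and $Q$ gets total transit time $1$. Arcs outside $\hat P\cup\hat Q$ get transit time $3$ and capacity $1$. The first arc $a$ of $P$ gets capacity $1$, and all other arcs of $\hat P\cup\hat Q$ are wide for $\beta=\varepsilon/(3n)$. The path $\hat P$ alone cannot carry $r$, and every other path has length at least $1$. So $S(N)\ge1$.

Let $H=\varepsilon^{-1/2}\ge10$. During $[kH,kH+6)$, for $k=0,1,\dots$, we lower the speed on the second arc of $P$ to $1/3$. The path $\hat Q$ guarantees $D\le2$, so only $\hat P$ and $\hat Q$ are used, and $\ell'_v=1$. The waiting time $q(\theta)$ on $a$ satisfies $q'=x'_a-1\le\varepsilon$ wherever $q>0$.

We show by induction that $q(kH+1)=0$. By the induction hypothesis, or by $q(0)=0$, we have $q\le\varepsilon H=\sqrt\varepsilon$ up to particle $kH+1$. A particle in $[kH,kH+1]$ following $\hat P$ thus reaches the slowed arc by time $kH+3$ and needs $3$ time units there. So $a$ carries no flow on this interval, and $q$ falls to $0$.

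Hence $q\le\sqrt\varepsilon$ always. Particles in $[kH+6,(k+1)H-2]$ can follow $\hat P$ at full speed and have $D\le2\sqrt\varepsilon$. The others form a fraction $8/H$ of all particles and have $D\le2$. Therefore $\bar D\le18\sqrt\varepsilon$. ∎

## 7 Conclusion and Open Problems

Even under constant demand, time-varying speed limits can be much stronger than all permanent restrictions. For $n\ge4$ nodes, the supremum of the gain lies between $n-3$ and $n-2$, and a linear gain can come from an exponentially small variation on one arc. These are worst-case statements. In particular, Theorem 2 uses very small capacity margins and a very long period.

We have not closed the gap between $n-3$ and $n-2$. We also do not know whether, for fixed $n$, the gain from speed limits alone tends to $1$ as $\beta\to1$, uniformly in the network data. Finally, it would be useful to know how well a good periodic regulation can be computed for a given network.

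## 8 Appendix: Technical Proofs

**Proof of Lemma 1.** Let $F_e^+$ and $F_e^-$ be the cumulative in- and outflow of $e=vw$. Both are Lipschitz. The primitives $R$ of $\lambda_e$ and $C$ of $\tilde\nu_e$ are locally bi-Lipschitz. Flow entering at time $\xi$ reaches the queue at time $\hat\xi=R^{-1}(R(\xi)+1)$, and
$$T_e(\xi)=C^{-1}\bigl(C(\hat\xi)+F^+_e(\xi)-F^-_e(\hat\xi)\bigr).$$
So $T_e$ is locally Lipschitz, and it is non-decreasing by [15, Lemma 2]. Both properties pass to $\ell_v$ and $x_e$. No flow enters $e$ before time $\ell_v(0)$, so $x_e(0)=0$ and particle $0$ meets no queue.

We use the following facts from [15, Lemmas 3 and 4, Theorem 1], rescaled to our naming of particles. We have $x_e=F^-_e\circ\ell_w$. Almost everywhere, $x'$ is an $s$-$t$-flow of value $r$ on the active arcs. Every arc with a queue is active and satisfies $\ell'_w\le x'_e/\tilde\nu_e(\ell_w)$.

Labels strictly increase along active arcs, so these form an acyclic graph, which gives (1). The outflow rate is at most $\nu_e$, which gives the inequality in (2). The last quoted fact gives the equality. If $x'_e>0$, then $\ell_w\le\ell_t$ by (1). Hence $x'_e\le\nu_e(\min\{\ell_w,\ell_t\})'$ almost everywhere, and integration yields (3), in fact for all $\theta$. ∎

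**Proof of Lemma 2.** A permanent regulation produces a constant network. If its minimum cut is less than $r$, then $D\to\infty$ by Lemma 1(3) applied to that network. Otherwise, [5, Lemma 1 and Theorem 3] show that $\ell'_v=1$ for all $v$ from some particle on. For almost every later particle, $x'$ is then a feasible flow of $N$. Each $s$-$t$-path in its support is active and so has $\tau$-length at most $D$. Hence $D\ge S(N)$.

Conversely, let $y$ be an acyclic flow attaining $S(N)$. Let $\pi_v$ be the length of a longest $s$-$v$-path in its support. Raise the transit time of each support arc $vw$ to $\pi_w-\pi_v$, and that of every other arc to more than $S(N)$. Sending flow at constant rates along a path decomposition of $y$ creates no queue and uses only shortest paths. This is a Nash flow over time with $D\equiv S(N)$, and arrival times in constant networks are unique [14, Theorem 3.1]. ∎

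**Proof of Lemma 5.** (1) The rungs and the bypass of $L_J$ are wide, so they bound $\ell_t-\theta$ in terms of $n$ and $J$. Likewise, the rungs of $L_j$ bound its labels relative to $\ell_{s_j}$. It therefore suffices to show, for each gate, that
$$\ell_{s_{j-1}}\le\max\{\ell_t,\ \ell_{v_{m-1}}+\sigma\}.$$
Wherever this fails, the gate has a queue and carries no flow, so $\ell'_{s_{j-1}}=0$. The inequality holds for particle $0$ and its right side is non-decreasing. Hence it never fails.

(2) We use the potential of Cominetti, Correa and Olver [5],
$$\Phi=rD-\sum_{e=vw\text{ narrow}}\nu_e(\ell_w-\ell_v-\tau_e)^+.$$
By (1), its values lie in an interval of length $M=(n+1)2^{J+1}B$. The bound on $\Phi'$ in [5] depends on the common denominator of the capacities, so we replace it by a standard entropy estimate.

Consider a particle in $[\xi_0,\xi_0+h-B]$. By (1), all these particles see the same transit time on $e^*$. Add a return arc $ts$ with capacity and flow $r$, which turns $x'$ into a circulation. Let $Q$ consist of this arc and the narrow arcs with $\ell_w-\ell_v>\tau_e$. Every $e=vw\in Q$ satisfies $x'_e=\nu_e\ell'_w$. On every active arc outside $Q$, the difference $\ell_w-\ell_v$ equals the constant transit time, so $\ell'_w=\ell'_v$. Moreover,
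$$\Phi'=\sum_{e=vw\in Q}\nu_e(\ell'_v-\ell'_w).$$

Each endpoint of an arc carrying flow is the head of such an arc, and so has $\ell'>0$. Since $x'$ is a circulation, the sum of $x'_e\ln(\ell'_v/\ell'_w)$ over these arcs is zero, and only arcs of $Q$ contribute to it. Subtracting this sum gives
$$\Phi'=\sum_{e=vw\in Q}\nu_e\Bigl(\ell'_v-\ell'_w-\ell'_w\ln\frac{\ell'_v}{\ell'_w}\Bigr)\ \ge\ \sum_{e=vw\in Q}\Bigl(\sqrt{\ell'_v}-\sqrt{\ell'_w}\Bigr)^2.$$
Here the logarithmic term is read as $0$ if $\ell'_w=0$. The inequality uses $\nu_e\ge1$ and $\ln z\le2(\sqrt z-1)$.

Every node is reached from $s$ by an active path, and $\ell'_s=1$. Thus $|\sqrt{\ell'_v}-1|\le n\sqrt{\Phi'}$ for all $v$. Finally, $\Phi'\le M/(h-B)$ on a subset of $[\xi_0,\xi_0+h-B]$ of positive measure. Choosing $h$ large in terms of $n$, $J$ and $\zeta$ completes the proof. ∎
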